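\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{dfn}{Definition}[section]
\newtheorem{theorem}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newenvironment{pf}{\noindent Proof:\ }{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Linear perturbations of $(\varphi_1,\varphi_2)$-convex functions\\ and the space $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbations in the $(\varphi_1,\varphi_2)$-variational principle are convex up to a multiplicative constant. We ask whether this property can survive all linear perturbations without the function being convex. We prove that, for coercive lower semicontinuous functions on a Banach space $X$, this is possible if and only if $X$ contains $\ell_1$. The same condition decides whether convexity can be recognized from minimizing sequences, and whether a coercive function that is convex up to a constant has the same zeros as its convex envelope. We also find the best H\"older exponent relating such functions to their envelopes.
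\end{abstract}

\section{Introduction}

Let $(X,\|\cdot\|)$ be a real Banach space. A variational principle provides a small function, taken from a prescribed class, whose addition to a given lower semicontinuous function creates a minimum. Ekeland \cite{Ek} used multiples of a distance, and Borwein and Preiss \cite{BP} used smooth convex functions. Deville, Godefroy and Zizler \cite{DGZ} gave up convexity. This allowed them to reach spaces with a smooth bump function but no smooth norm, such as those of Haydon \cite{Ha}. Stegall \cite{St} used linear functionals, under the Radon--Nikod\'ym property.

Maaden and Stouti \cite{MS} proposed a common setting for the first three principles, based on the $(\varphi_1,\varphi_2)$-convex functions of Pini and Singh \cite{PS}. Their perturbations are nonnegative and coercive, and their axioms imply the inequality
$$f(\lambda x+(1-\lambda)y)\le C\,[\lambda f(x)+(1-\lambda)f(y)]$$
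for some $C\ge1$ (Lemma \ref{basic}). We call it $C$-convexity. It is a weak requirement when $C>1$: on a convex set, it holds for any function with values in $[1,C]$. Stegall's linear perturbations are absent from this setting, which suggests the following question.

\begin{quote}
Suppose that a coercive function stays $C$-convex whenever one subtracts from it a continuous affine minorant. Must it be convex?
\end{quote}

Several convexity criteria of this kind are known. A function is convex if all its linear perturbations are quasiconvex; see \cite{KL} and its references. A lower semicontinuous function is convex if all its linear perturbations have a strong minimum \cite{So}. Saint Raymond \cite{SR} and Ruf and Schmidt \cite{RS} obtain convexity from the sets of exact minimizers, using weak or topological compactness. These criteria do not answer the question. Our perturbed functions need not be quasiconvex, are not assumed to be weakly lower semicontinuous, and may have no minimizer.

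Additive errors in the convexity inequality have been studied since Hyers and Ulam \cite{HU}; see \cite{CCP,DHR} for infinite dimensions. Bruck \cite{Br} showed that convex hulls can be approximated uniformly by convex combinations of bounded length exactly in the spaces of nontrivial type. On weakly compact sets one can do without such uniformity. Related arguments appear in Kalton's work on operators with non-locally convex range \cite{Ka}, and in the work of Garc\'{\i}a-Falset, Llorens-Fuster and Sims on almost convex maps \cite{GLS}.

We show that the answer is positive if and only if $X$ contains no isomorphic copy of $\ell_1$ (Theorem \ref{main}). Thus it is positive in $c_0$ and in every Asplund space. It is negative in $\ell_1$, although Stegall's principle holds there. When $X$ contains $\ell_1$, the counterexamples exist for every $C>1$, and they form a dense open subset of the functions under consideration, for the metric of \cite{MS}. We also extend the strong minimum criterion: in spaces without $\ell_1$, and only in these, it suffices for a supercoercive function that midpoints of minimizing sequences be minimizing. Finally, Theorem \ref{holder} gives the sharp quantitative comparison of a $C$-convex function with its convex envelope.

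\section{Auxiliary results}

This section fixes the terminology and contains the four lemmas needed for the main theorem.

Let $\mathcal L(X)$ be the set of lower semicontinuous functions $g:X\to[0,+\infty]$ that are not identically $+\infty$. We call $g$ \emph{coercive} if $g(x)\to+\infty$ as $\|x\|\to\infty$, and \emph{supercoercive} if $g(x)/\|x\|\to+\infty$. The \emph{convex envelope} $g^{**}$ is the supremum of the continuous affine minorants of $g$. Its epigraph is the closed convex hull of the epigraph of $g$. Hence, if $g^{**}(z)<\infty$, there are finite convex combinations with
\begin{equation}\label{env}
z_k=\sum_i\lambda_{k,i}x_{k,i}\longrightarrow z,\qquad
\sum_i\lambda_{k,i}\,g(x_{k,i})\longrightarrow g^{**}(z).
\end{equation}

\begin{dfn}
Let $C\ge1$. A function $f:X\to[0,+\infty]$ is \emph{$C$-convex} if
$$f(\lambda x+(1-\lambda)y)\le C\,[\lambda f(x)+(1-\lambda)f(y)]\qquad(x,y\in X,\ 0<\lambda<1).$$
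A \emph{tilt} of $g:X\to[0,+\infty]$ is a function $g-a$, where $a$ is continuous and affine and $a\le g$. We say that $g$ is \emph{$C$-stable} if all its tilts are $C$-convex.

A function $f$ has the \emph{midpoint property} if $\big(\frac{x_n+y_n}2\big)$ is a minimizing sequence of $f$ whenever $(x_n)$ and $(y_n)$ are.
\end{dfn}

We recall the setting of \cite{MS}. Put
$$\|f\|_n=\sup_{\|x\|\le n}|f(x)|,\qquad \mu(f)=\sum_{n\ge1}2^{-n}\|f\|_n,\qquad \rho(f,g)=\mu(f-g).$$
Given maps $\varphi_1$ and $\varphi_2$, let $\Phi$ be the set of continuous $f\ge0$ such that $\mu(f)<\infty$ and $f(\varphi_1(x,y,\lambda))\le\varphi_2(x,y,\lambda,f)$ for all $x,y\in X$ and $\lambda\in[0,1]$. The axioms of \cite{MS} include the following, for some $C\ge1$ and all $f\in\Phi$:

\smallskip
\noindent$(P_1)$ $\varphi_1(x,x,0)=x$;

\noindent$(P_2)$ $\varphi_1(x+z,y+z,\lambda)=\varphi_1(x,y,\lambda)+z$;

\noindent$(P_3)$ $\varphi_2(\lambda x,\lambda x,0,f)\le C[(1-\lambda)f(0)+\lambda f(x)]$;

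\noindent$(P_4)$ $\varphi_2(x-z,y-z,\lambda,f)\le\varphi_2(x,y,\lambda,f(\cdot-z))$.
\smallskip

The first lemma is a reformulation of \cite[Lemmas 2.2 and 2.4]{MS}.

\begin{lem}\label{basic}
a) Under $(P_1)$--$(P_4)$, every $f\in\Phi$ is $C$-convex.

b) If $g\in\mathcal L(X)$ is coercive and $C$-convex, then $g\ge\alpha\|\cdot\|-\beta$ for some $\alpha,\beta>0$.
\end{lem}

\begin{pf}
a) Translation preserves the finiteness of $\mu$. So $(P_2)$ and $(P_4)$ show that $f_y=f(\cdot+y)$ belongs to $\Phi$. By $(P_1)$ and $(P_3)$,
$$f_y(\lambda(x-y))\le C[(1-\lambda)f_y(0)+\lambda f_y(x-y)],$$
which is the required inequality.

b) Take $x_0$ with $g(x_0)<\infty$, and $r>0$ such that $g\ge C(g(x_0)+1)$ on the sphere of center $x_0$ and radius $r$. For $\|y-x_0\|>r$, apply $C$-convexity to $y$ and $x_0$ with $\lambda=r/\|y-x_0\|$. This gives $\lambda g(y)\ge1$. Hence $g(y)\ge\|y-x_0\|/r-1$ for every $y\in X$.
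\end{pf}

Write $(G\,\square\,\psi)(x)=\inf_y\,[G(y)+\psi(x-y)]$ for the infimal convolution.

\begin{lem}\label{conv}
If $G\in\mathcal L(X)$ is $C$-stable and $\psi:X\to[0,+\infty)$ is convex, then $G\,\square\,\psi$ is $C$-stable.
\end{lem}

\begin{pf}
Let $a=x^*+c\le G\,\square\,\psi$, with $x^*\in X^*$. Then
$$c\le(G-x^*)(y)+(\psi-x^*)(w)\qquad(y,w\in X).$$
So $c_1=\inf(G-x^*)$ is finite, and $\psi-x^*\ge c-c_1$. We have
$$(G\,\square\,\psi)-a=(G-x^*-c_1)\,\square\,(\psi-x^*-c+c_1).$$
The first factor is a tilt of $G$, and the second is nonnegative and convex. Both are therefore $C$-convex. Taking convex combinations of decompositions shows that their infimal convolution is $C$-convex.
\end{pf}

The next lemma replaces Mazur's theorem for sets that are only asymptotically convex. It uses the following known result.

\medskip
\noindent(R) \emph{If $X$ does not contain $\ell_1$, then every point of the weak closure of a bounded set $B\subset X$ is the weak limit of a sequence in $B$.}
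\medskip

\noindent Kaplansky's theorem reduces (R) to separable $X$, where it follows from the theorems of Odell and Rosenthal \cite{OR} and of Bourgain, Fremlin and Talagrand \cite{BFT}. In Step 3 below we thin out a weakly convergent sequence before applying Mazur's theorem. This device is in the spirit of \cite{GLS,Ka}, and we do not claim it as new.

\begin{lem}\label{mazur}
Suppose that $X$ does not contain $\ell_1$. Let $A_1\supset A_2\supset\cdots$ be bounded subsets of $X$ with $\frac12(A_{n+1}+A_{n+1})\subset A_n$ for all $n$. Then
$$\bigcap_n\cco A_n=\bigcap_n\overline{A_n},$$
where closures are taken in norm.
\end{lem}

\begin{pf}
We may assume $X\ne\{0\}$. Let $z\in\bigcap_n\cco A_n$.

\emph{Step 1: $z$ lies in the weak closure of each $A_n$.} Let $K_n$ be the weak$^*$ closure of $A_n$ in $X^{**}$, and let $K=\bigcap_nK_n$. Since $\frac12(K_{n+1}+K_{n+1})\subset K_n$, the nonempty weak$^*$ compact set $K$ is convex. If $z\notin K$, there are $x^*\in X^*$ and $c\in\R$ with $\sup_Kx^*<c<x^*(z)$. By compactness, $x^*<c$ on some $K_n$. This contradicts $z\in\cco A_n$.

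\emph{Step 2: there are $x_n\in A_n$ converging weakly to $z$.} Choose $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$, and put
$$B_n=\Big\{x+\frac en:\ x\in A_n,\ |e^*(x-z)|<\frac1{2n}\Big\}.$$
By Step 1, $z+e/n$ lies in the weak closure of $B_n$. Thus $z$ lies in the weak closure of the bounded set $\bigcup_nB_n$. By (R), some sequence $y_j\in B_{n_j}$ converges weakly to $z$. As $e^*(y_j-z)>1/(2n_j)$, we have $n_j\to\infty$. After passing to a subsequence, $n_j\ge j$. Take $x_j=y_j-e/n_j$.

\emph{Step 3: $z\in\overline{A_n}$ for each $n$.} Induction on $m$ gives
\begin{equation}\label{dyadic}
tu+(1-t)v\in A_r\quad\hbox{if } u,v\in A_{r+m}\hbox{ and }t\in2^{-m}\mathbb Z\cap[0,1].
\end{equation}
Fix $n$ and $\varepsilon>0$, and let $R$ be the diameter of $A_1$. Choose positive integers $m_j$ with $R\sum_j2^{-m_j}<\varepsilon$. Put $r_0=n$, $r_j=r_{j-1}+m_j$ and $u_j=x_{r_j}$. For $1\le j\le N$, we claim that every $w\in\co\{u_j,\dots,u_N\}$ is within $R\sum_{i=j}^N2^{-m_i}$ of a point of $A_{r_{j-1}}$.

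This is clear for $j=N$. For $j<N$, write $w=tu_j+(1-t)w'$ with $w'\in\co\{u_{j+1},\dots,u_N\}$. By downward induction, $w'$ is within $R\sum_{i=j+1}^N2^{-m_i}$ of some $v\in A_{r_j}$. Choose $t'\in2^{-m_j}\mathbb Z\cap[0,1]$ with $|t-t'|\le2^{-m_j}$. By (\ref{dyadic}), the point $t'u_j+(1-t')v$ belongs to $A_{r_{j-1}}$. Its distance from $w$ is at most $R2^{-m_j}+\|w'-v\|$, which proves the claim.

Since $u_j\to z$ weakly, Mazur's theorem gives $z\in\cco\{u_j:j\ge1\}$. The case $j=1$ of the claim yields $\dist(z,A_n)\le\varepsilon$. The reverse inclusion in the lemma is trivial.
\end{pf}

\begin{lem}\label{contact}
Suppose that $X$ does not contain $\ell_1$. Let $g\in\mathcal L(X)$, and let $a\le g$ be continuous and affine with $a(z)=g^{**}(z)$. Assume one of the following:

a) $g\ge\alpha\|\cdot\|-\beta$ for some $\alpha,\beta>0$, and $g-a$ is $C$-convex for some $C$;

b) $g$ is supercoercive, and $g-a$ has the midpoint property.

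\noindent Then $g(z)=g^{**}(z)$.
\end{lem}

\begin{pf}
Put $f=g-a\ge0$. We must show that $f(z)=0$. For the combinations in (\ref{env}),
$$\varepsilon_k:=\sum_i\lambda_{k,i}f(x_{k,i})=\sum_i\lambda_{k,i}\,g(x_{k,i})-a(z_k)\longrightarrow0 .$$

a) We may assume $C>1$. The sublevel sets of $f$ may be unbounded, so we homogenize. The space $X\oplus_1\R$ does not contain $\ell_1$. On its half-space $\{s>0\}$ define $\hat f(x,s)=sf(x/s)$. This function is positively homogeneous, and $C$-convexity gives $\hat f(p+q)\le C[\hat f(p)+\hat f(q)]$.

By the growth of $g$, the numbers $S_k=\sum_i\lambda_{k,i}(1+\|x_{k,i}\|)$ are bounded by some $R$. The sets
$$A_n=\{p=(x,s):\ s>0,\ \|p\|\le R,\ \hat f(p)\le C^{-n}\}$$
satisfy the hypotheses of Lemma \ref{mazur}. Put
$$\nu_{k,i}=\frac{\lambda_{k,i}(1+\|x_{k,i}\|)}{S_k},\qquad p_{k,i}=\frac{S_k}{1+\|x_{k,i}\|}\,(x_{k,i},1).$$
Then $\sum_i\nu_{k,i}=1$ and $\|p_{k,i}\|\le R$, while
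$$\sum_i\nu_{k,i}p_{k,i}=(z_k,1),\qquad\sum_i\nu_{k,i}\hat f(p_{k,i})=\varepsilon_k .$$
Fix $n$. The points $p_{k,i}$ outside $A_n$ have total weight at most $C^n\varepsilon_k$, which is less than $1$ for large $k$. Replacing them by a point of $A_n$, we get $\dist((z_k,1),\co A_n)\le2RC^n\varepsilon_k$. Hence $(z,1)\in\cco A_n$.

Lemma \ref{mazur} now provides $(x_n,s_n)\in A_n$ converging to $(z,1)$. Then $x_n/s_n\to z$ and $f(x_n/s_n)\le C^{-n}/s_n\to0$. By lower semicontinuity, $f(z)=0$.

b) Here $f$ is supercoercive and $\inf f=0$. By the midpoint property, there are $\delta_n\downarrow0$ such that the nonempty closed bounded sets $A_n=\{f\le\delta_n\}$ satisfy $\frac12(A_{n+1}+A_{n+1})\subset A_n$. For each $n$ there is $c_n>0$ with $f\ge c_n(1+\|\cdot\|)$ outside $A_n$. Therefore
$$\sum_{i:\ x_{k,i}\notin A_n}\lambda_{k,i}(1+\|x_{k,i}\|)\le\varepsilon_k/c_n\longrightarrow0\qquad(k\to\infty).$$
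Replacing these $x_{k,i}$ by a fixed point of $A_n$ shows that $z\in\cco A_n$. By Lemma \ref{mazur}, $z\in\bigcap_nA_n$, that is, $f(z)=0$.
\end{pf}

\section{The main result}

We now answer the question of the introduction. Let $\mathcal S_C$ be the set of continuous, coercive, $C$-stable functions $g:X\to[0,+\infty)$ with $\mu(g)<\infty$, endowed with the metric $\rho$.

\begin{theorem}\label{main}
Let $X$ be a Banach space and let $C>1$. The following are equivalent.

i) $X$ contains no isomorphic copy of $\ell_1$.

ii) A coercive $g\in\mathcal L(X)$ is convex as soon as each of its tilts is $C'$-convex for some $C'$, which may depend on the tilt.

iii) Every Lipschitz function in $\mathcal S_C$ is convex.

iv) A supercoercive $g\in\mathcal L(X)$ is convex as soon as $g-x^*$ has the midpoint property for every $x^*\in X^*$.

v) Every coercive $C$-convex $f\in\mathcal L(X)$ has the same zeros as $f^{**}$.

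\noindent Moreover, if $X$ contains $\ell_1$, then the nonconvex functions form a dense open subset of $\mathcal S_C$.
\end{theorem}

The growth assumptions are needed. The nonconvex function $|t|+\sqrt{|t|}$ on $\R$ shows that coercivity is not enough in iv). In ii), coercivity cannot be dropped in any infinite-dimensional space. Indeed, a biorthogonal system gives a bounded operator $T:X\to L_2[0,1]$ with dense range. Choose $r\in(0,1)$ with $2^{1/r-1}=C$, and let $g(x)=\|Tx\|_{L_r}$. This function is continuous and $C$-convex. Since $L_r$ has trivial dual, the affine minorants of $g$ are the nonpositive constants. So $g$ is $C$-stable, and $g^{**}=0\ne g$.

Before proving the theorem, we give three applications and a quantitative complement.

\medskip
\noindent{\bf Application 1.} We first return to the cones of \cite{MS}. If $g\in\Phi$, every tilt of $g$ is continuous, nonnegative and of finite $\mu$. So it belongs to $\Phi$ exactly when it is $(\varphi_1,\varphi_2)$-convex. Lemma \ref{basic} and Theorem \ref{main} give the following.

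\begin{cor}
Suppose that $X$ does not contain $\ell_1$, and let $(\varphi_1,\varphi_2)$ be any pair satisfying $(P_1)$--$(P_4)$. If $g\in\Phi$ is coercive and all its tilts belong to $\Phi$, then $g$ is convex.
\end{cor}

In contrast, let $X$ contain $\ell_1$, and take $\varphi_1=\lambda x+(1-\lambda)y$ and $\varphi_2=C[\lambda f(x)+(1-\lambda)f(y)]$. This is the kind of pair used in \cite[Application 3]{MS}. The conclusion then fails for every $C>1$.

\medskip
\noindent{\bf Application 2.} The reason for allowing $C>1$ in \cite{MS} is to obtain smooth coercive perturbations in spaces without a smooth norm. In such a space, for instance in Haydon's example \cite{Ha}, none of these perturbations is stable.

\begin{cor}
For any $C\ge1$, the space $X$ admits a Fr\'echet differentiable, coercive, $C$-stable function if and only if it admits an equivalent Fr\'echet smooth norm.
\end{cor}

\begin{pf}
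The square of a Fr\'echet smooth norm has the required properties. Conversely, let $g$ have them. Composing $g$ with a smooth cut-off gives a Fr\'echet differentiable bump function that does not vanish at $0$. Since $\ell_1$ has no such bump \cite[Chapter II]{book}, $X$ does not contain $\ell_1$. By Theorem \ref{main}, $g$ is convex, and hence of class $C^1$.

Put $q(x)=g(x)+g(-x)$. The set $\{q\le q(0)+1\}$ is a bounded symmetric convex body, and $q'(x)x\ge1$ on its boundary. By the implicit function theorem, its Minkowski functional is $C^1$ away from $0$.
\end{pf}

\noindent{\bf Application 3.} The method also has a geometric form, which requires neither weak closedness nor the Radon--Nikod\'ym property.

\begin{cor}
Suppose that $X$ does not contain $\ell_1$, and let $A\subset X$ be nonempty, closed and bounded. Assume that $\dist\big(\frac{x_n+y_n}2,A\big)\to0$ whenever $(x_n)$ and $(y_n)$ are maximizing sequences in $A$ for the same nonzero functional. Then $A$ contains the boundary of $\cco A$.
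\end{cor}

\begin{pf}
Let $z\in\cco A$ and $x^*\ne0$ satisfy $x^*(z)=\sup_Ax^*=:\sigma$. Put
$$V(\delta)=\{x\in X:\ \dist(x,A)\le\delta,\ x^*(x)\ge\sigma-\delta\}.$$
By assumption, for each $\varepsilon>0$ there is $\delta>0$ with $\frac12(V(\delta)+V(\delta))\subset V(\varepsilon)$. Thus Lemma \ref{mazur} applies to $A_n=V(\delta_n)$ for suitable $\delta_n\downarrow0$.

In convex combinations of points of $A$ converging to $z$, the weight of the points where $x^*<\sigma-\delta_n$ tends to $0$. Hence $z\in\cco A_n$ for all $n$, and the lemma gives $z\in A$. By the Bishop--Phelps theorem \cite{BiPh}, such points $z$ are dense in the boundary of $\cco A$.
\end{pf}

Assertion v) of Theorem \ref{main} is qualitative. Its uniform version depends on the Rademacher type. Let $p_X$ be the supremum of the $p\in[1,2]$ for which $X$ has type $p$. Consider the $1$-Lipschitz $C$-convex functions $f:B_X\to[0,1]$ on the closed unit ball, extended by $+\infty$. Let $\theta(X,C)$ be the supremum of the $\theta>0$ for which there is a constant $K$ such that
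$$f\le K\,(f^{**})^{\theta}\quad\hbox{on }B_X$$
for all these functions. If there is no such $\theta$, put $\theta(X,C)=0$.

\begin{theorem}\label{holder}
If $X$ is infinite-dimensional and $C>1$, then
$$\theta(X,C)=\frac{1-1/p_X}{1-1/p_X+\log_2C}.$$
When $p_X=1$, there are such functions $f_N$ and points $z_N\in B_X$ with $f_N^{**}(z_N)\to0$ and $\inf_Nf_N(z_N)>0$.
\end{theorem}

In particular, v) holds in $c_0$, but with no modulus independent of the function.

\begin{center}{\bf Proof of Theorem \ref{main}}\end{center}

\noindent{\bf Claim 1.} \emph{Assertion i) implies ii), iii), iv) and v).}

Let $g$ be as in ii) or iv). In case ii), $g$ is one of its own tilts, so Lemma \ref{basic} gives $g\ge\alpha\|\cdot\|-\beta$. In both cases Lemma \ref{contact} shows that $g=g^{**}$ at every point where $g^{**}$ is touched by a continuous affine minorant.

Let $g^{**}(z)<\infty$. For each $k\ge1$, Ekeland's principle \cite{Ek} gives a point $z_k$ with
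$$g^{**}(z_k)+k\|z_k-z\|\le g^{**}(z),\qquad g^{**}\ge g^{**}(z_k)-k\|\cdot-z_k\|.$$
By the second inequality and the Hahn--Banach sandwich theorem, a continuous affine minorant touches $g^{**}$ at $z_k$. By the first, $z_k\to z$ and $g(z_k)=g^{**}(z_k)\le g^{**}(z)$. Lower semicontinuity gives $g(z)\le g^{**}(z)$. Thus $g=g^{**}$ everywhere.

This proves ii) and iv), and iii) is a special case of ii). For v), note that $0\le f^{**}\le f$, and apply Lemma \ref{basic} b) and Lemma \ref{contact} a) with $a=0$.

\medskip
From now on, $X$ contains $\ell_1$. We use the spaces $\ell_p$ with $p$ close to $1$, in which averages become small very slowly. Slowly converging averages also underlie the constructions of Roberts \cite{Ro} and of Bourgain and Rosenthal \cite{BR}. The additional difficulty here is to control all tilts at once.

For $n\ge2$, let $p_n=n/(n-1)$. Let $E_n$ be $\R^{n^n}$ with the $\ell_{p_n}$ norm and unit vector basis $(e_{n,i})_i$. The average $b_n$ of these basis vectors has norm $(n^n)^{-1/n}=1/n$. For coordinatewise nonnegative $x,y\in E_n$,
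\begin{equation}\label{slow}
\|x\|+\|y\|\le2^{1/n}\big(\|x\|^{p_n}+\|y\|^{p_n}\big)^{1/p_n}\le2^{1/n}\|x+y\|.
\end{equation}
Let $E$ be the $\ell_1$-sum of the spaces $E_n$, and write its elements as $z=(z_n)_{n\ge2}$. For $1<p\le2$, the space $\ell_p$ embeds isometrically in $L_1$ \cite[Chapter 6]{AK}. Every finite-dimensional subspace of $L_1$ embeds in $\ell_1$ with distortion at most $2$. Hence $E$ embeds in $\ell_1$, and we may fix an isomorphic embedding $J:E\to X$ with $\|J\|\le1$.

On the closed convex set $D=\{z\in E:z\ge0,\ \|z\|\le1\}$, define
$$h(z)=\sum_{n\ge2}C^{-n}\|z_n\|,\qquad
v_k(z)=1-\sum_{n\ge2}w_{n,k}\|z_n\|,\qquad
u(z)=\sup_{k\ge0}\,C^{-k}\max\{v_k(z),0\},$$
where $w_{n,k}=2^{\max\{0,\,1-k/n\}}$. Since $1\le w_{n,k}\le2$, the function $u$ is $2$-Lipschitz and satisfies
$$0\le u(z)\le1-\|z\|,\qquad u(0)=1.$$
Define $G\in\mathcal L(X)$ by $G(Jz)=h(z)+u(z)$ for $z\in D$, and $G=+\infty$ outside $J(D)$. Then
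\begin{equation}\label{values}
G(0)=1,\qquad G(Je_{n,i})=C^{-n}.
\end{equation}

\noindent{\bf Claim 2.} \emph{If $a\le G$ is continuous and affine, then $a\circ J\le h$ on $D$.}

Let $z\in D$ and $t=1-\|z\|$. The point $z+te_{n,i}$ belongs to $D$, and its norm is at least $\|z\|-\|z_n\|+t=1-\|z_n\|$. Consequently
$$u(z+te_{n,i})\le\|z_n\|,\qquad h(z+te_{n,i})\le h(z)+C^{-n}.$$
Averaging over $i$, we obtain $a(J(z+tb_n))\le h(z)+C^{-n}+\|z_n\|$. Letting $n\to\infty$ proves the claim.

\medskip
\noindent{\bf Claim 3.} \emph{$G$ is $C$-stable.}

Let $x,y\in D$, $0<\lambda<1$ and $z=\lambda x+(1-\lambda)y$. For a function $f$ on $D$, write $[f]=\lambda f(x)+(1-\lambda)f(y)$. Put
$$d_n=\lambda\|x_n\|+(1-\lambda)\|y_n\|-\|z_n\|\ge0,\qquad
\Delta=\sum_nC^{-n}d_n=[h]-h(z).$$
Fix $k\ge0$. If $n>k$, then $w_{n,k}=2^{1/n}w_{n,k+1}$. Applying (\ref{slow}) to $\lambda x_n$ and $(1-\lambda)y_n$ gives
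$$w_{n,k+1}(\|z_n\|+d_n)\le w_{n,k}\|z_n\|.$$
If $n\le k$, then $w_{n,k}=w_{n,k+1}=1$, so
$$w_{n,k+1}(\|z_n\|+d_n)\le w_{n,k}\|z_n\|+C^{k-n}d_n .$$
Summing over $n$, we get $v_k(z)\le[v_{k+1}]+C^k\Delta$. Since $v_{k+1}\le C^{k+1}u$, it follows that $C^{-k}v_k(z)\le C[u]+\Delta$. The right-hand side is nonnegative and independent of $k$. Therefore
\begin{equation}\label{key}
u(z)\le C[u]+\Delta .
\end{equation}
Now let $a\le G$ be continuous and affine, and put $f=h-a\circ J$. By Claim 2, $f\ge0$ on $D$. Also $[f]=f(z)+\Delta$. Using (\ref{key}),
$$(G-a)(Jz)=u(z)+f(z)\le C[u]+[f]\le C[u+f].$$
This is the $C$-convexity inequality for $G-a$ at $Jx$ and $Jy$. The inequality is trivial when an endpoint lies outside $J(D)$. Claim 3 is proved.

\medskip
The function $G$ has bounded domain, so it is supercoercive. For $x^*\in X^*$, the function $G-x^*-\inf(G-x^*)$ is a tilt of $G$ with infimum $0$. It is $C$-convex, and so it has the midpoint property. On the other hand, $G^{**}(0)=0$ by Claim 2, whereas $G(0)=1$. Thus $G$ is not convex, and ii), iv) and v) all fail.

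\medskip
\noindent{\bf Claim 4.} \emph{Assertion iii) fails, and the nonconvex functions form a dense open subset of $\mathcal S_C$.}

Let $\psi\in\mathcal S_C$ be convex, and suppose that
\begin{equation}\label{sharp}
\psi\ge\psi(x_0)+\varepsilon\|\cdot-x_0\|
\end{equation}
for some $x_0\in X$ and $\varepsilon>0$. For $0<\delta\le1$, put $G_\delta=\delta\,G(\cdot/\delta)$ and $g_\delta=G_\delta\,\square\,\psi$. The function $G_\delta$ is $C$-stable and its domain lies in $\delta B_X$. So $g_\delta$ is coercive, and it is $C$-stable by Lemma \ref{conv}.

Being convex and nonnegative, $\psi$ is $\|\psi\|_{n+2}$-Lipschitz on $(n+1)B_X$. Hence $g_\delta$ is Lipschitz on $nB_X$, and on this ball
$$\psi-\delta\|\psi\|_{n+2}\le g_\delta\le\psi+\delta .$$
It follows that $g_\delta\in\mathcal S_C$ and $\rho(g_\delta,\psi)\le\delta(1+4\mu(\psi))$.

Since $G_\delta$ is nonnegative and lower semicontinuous, and $G_\delta(0)>0$, inequality (\ref{sharp}) gives
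$$g_\delta(x_0)\ge\psi(x_0)+\inf_y\,[G_\delta(y)+\varepsilon\|y\|]>\psi(x_0).$$
But $g_\delta(x_0+\delta Je_{n,i})\le\psi(x_0)+\delta C^{-n}$ by (\ref{values}). The averages of these points over $i$ are $x_0+\delta Jb_n$, and they tend to $x_0$. So the continuous function $g_\delta$ is not convex. For $\psi=\|\cdot\|$, it is $1$-Lipschitz, and iii) fails.

Finally, let $\psi_0\in\mathcal S_C$ be any convex function, and let $\varepsilon>0$. Ekeland's principle gives $x_0$ in the bounded set $\{\psi_0\le\psi_0(0)\}$ with $\psi_0\ge\psi_0(x_0)-\varepsilon\|\cdot-x_0\|$. Then $\psi=\psi_0+2\varepsilon\|\cdot-x_0\|$ satisfies (\ref{sharp}), and $\rho(\psi,\psi_0)\le2\varepsilon(2+\|x_0\|)$. Choosing first $\varepsilon$ and then $\delta$ small, we approximate $\psi_0$ by nonconvex members of $\mathcal S_C$. This proves density. Openness holds because $\rho$-limits of convex functions are convex. \hfill$\blacksquare$

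\begin{center}{\bf Proof of Theorem \ref{holder}}\end{center}

Put $\gamma=\log_2C$. The lower bound for $\theta(X,C)$ uses Maurey's sampling argument \cite{Pi}. Suppose that $X$ has type $p>1$ with constant $T$, and let $s=1-1/p$. Let $f$ be one of the functions considered, let $z\in B_X$, and put $t=f^{**}(z)\in[0,1]$.

Regard the $k$-th combination in (\ref{env}) as a random vector $\xi\in B_X$ with mean $z_k$. Let $\bar\xi$ be the average of $2^m$ independent copies of $\xi$. Applying $C$-convexity at midpoints $m$ times gives $\mathbb Ef(\bar\xi)\le C^m\,\mathbb Ef(\xi)$. Symmetrization and type give $\mathbb E\|\bar\xi-z_k\|\le2T2^{-ms}$. As $f$ is $1$-Lipschitz, letting $k\to\infty$ yields
$$f(z)\le2^{m\gamma}t+2T2^{-ms}\qquad(m\ge0).$$
If $t=0$, then $f(z)=0$. Otherwise, choose $m$ with $2^{-m-1}<t^{1/(s+\gamma)}\le2^{-m}$. Then $f(z)\le(1+4T)\,t^{s/(s+\gamma)}$. Letting $p\to p_X$ proves the lower bound, which is trivial when $p_X=1$.

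For the upper bound, let $p=p_X$ and $s=1-1/p$. By the Maurey--Pisier theorem \cite{MP}, for every $N$ there are $x_1,\dots,x_N\in B_X$ such that $\|\sum_ic_ix_i\|\ge\frac12\|c\|_p$ for all $c\in\R^N$. Put $r=1/(1+\gamma)$ and $t=N^{-s-\gamma}$. For $x\in B_X$, define
$$f_N(x)=\frac13\min\Big\{\Big\|x-\sum_ic_ix_i\Big\|+t\|c\|_r:\ c_i\ge0,\ \sum_ic_i=1\Big\}.$$
This function is $1$-Lipschitz, with values in $[0,1]$. It is $C$-convex because $\|c+c'\|_r\le C(\|c\|_r+\|c'\|_r)$. Since $f_N(x_i)\le t$ for all $i$, the point $z_N=\frac1N\sum_ix_i$ satisfies $f_N^{**}(z_N)\le N^{-s-\gamma}$.

Consider any admissible $c$. If at least $N/2$ of its coordinates are at least $1/(2N)$, then $t\|c\|_r\ge N^{-s}/(4C)$. Otherwise, more than $N/2$ of them differ from $1/N$ by more than $1/(2N)$, and then $\|z_N-\sum_ic_ix_i\|\ge N^{-s}/8$. In both cases we obtain
$$f_N(z_N)\ge\frac{N^{-s}}{24C}.$$
Letting $N\to\infty$ excludes every $\theta>s/(s+\gamma)$. For $s=0$, it also proves the last assertion. \hfill$\blacksquare$

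\end{document}
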